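\documentclass[11pt]{article}
\usepackage[margin=1in]{geometry}
\usepackage{amsmath,amssymb,amsthm,booktabs}
\newtheorem{theorem}{Theorem}[section]
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{proposition}[theorem]{Proposition}
\newtheorem{corollary}[theorem]{Corollary}
\theoremstyle{definition}
\newtheorem{definition}[theorem]{Definition}
\newtheorem{remark}[theorem]{Remark}
\numberwithin{equation}{section}
\newcommand{\R}{\mathbb R}
\newcommand{\E}{\mathbb E}
\newcommand{\PP}{\mathbb P}
\newcommand{\W}{\mathbb W}
\newcommand{\D}{\mathcal D}
\newcommand{\Law}{\operatorname{Law}}
\newcommand{\dv}{\operatorname{div}}
\newcommand{\ip}[2]{\langle #1,#2\rangle}

\title{On the identifiability of interacting particle systems\\ from the trajectory of one particle}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
We prove that a system of interacting Brownian particles can be identified by watching only one of them. Let the particles move in dimension at least two and interact along a connected graph, each edge having its own interaction function of finite range. Then the law of the trajectory of one particle, on an arbitrarily short time interval, determines the number of particles, the graph, all the interaction functions and the initial law, up to relabeling of the hidden particles. For identical particles we prove the corresponding result in every dimension and for long-range interactions, and we show that the likelihood of one particle satisfies a coercivity condition. No stationarity, positive definiteness or mean-field limit is used. The proofs extend the likelihood from paths to relaxed controls, on which it becomes the Laplace transform of a field generated by the hidden particles.
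\end{abstract}

\tableofcontents

\section{Introduction}

The inference of interaction laws from trajectories starts with a question of uniqueness: can two different laws produce the same data? In the nonparametric theory of \cite{LZTM,LMT21,LMT22}, uniqueness follows from a coercivity condition. Li, Lu, Maggioni, Tang and Zhang \cite{LLMTZ} proved such a condition for linear systems with Gaussian initial laws and for a class of stationary systems of three particles. They proposed more particles, other initial laws, more general interaction functions and several types of particles as further directions. Li and Lu \cite{LL} treated any number of particles, for a class of potentials, at equilibrium or over long times. Minimax rates under coercivity are obtained in \cite{WSL}, and the joint inference of a graph and an interaction function is studied in \cite{LWLM,LGD}.

All these works observe every particle. Suppose instead that only one tagged particle is visible. Its motion is not Markovian, no pairwise distance is ever recorded, and even the number of particles is unknown. We show that the system is nevertheless identifiable. This includes the interactions between particles that are never seen and that have no direct contact with the tagged one.

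We consider $N\ge2$ particles in $\R^d$ with the dynamics
\begin{equation}\label{eq:sys}
dX_i^t=\frac1N\sum_{j\ne i}\phi_{ij}(|X_j^t-X_i^t|)\frac{X_j^t-X_i^t}{|X_j^t-X_i^t|}\,dt+dB_i^t,\qquad X^0\sim\mu_0,
\end{equation}
where the $B_i$ are independent standard Brownian motions. The interaction functions $\phi_{ij}=\phi_{ji}:\R^+\to\R$ are Borel, locally bounded and continuous almost everywhere, so they may have jumps. Functions that agree almost everywhere are identified.

\begin{definition}[Two classes of systems]\label{def:class}
The system \eqref{eq:sys} is a \emph{finite-range network} if every $\phi_{ij}$ has compact support and the graph with edges $\{ij:\phi_{ij}\neq0\}$ is connected. Its initial law is arbitrary.

The system is \emph{homogeneous} if all $\phi_{ij}$ equal one function $\phi$, which is $C^2$ for large $r$ and satisfies
\begin{equation}\label{eq:tail}
\lim_{r\to\infty}\phi'(r)=\theta\in\R,\qquad \lim_{r\to\infty}r\phi''(r)=0,\qquad\liminf_{r\to\infty}\phi(r)\ge0,
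\end{equation}
and if, for some $\delta>0$,
\begin{equation}\label{eq:moment}
\int\exp\Big(\delta\sum_{i<j}\phi(|x_i-x_j|)^2\Big)\mu_0(dx)<\infty .
\end{equation}
It is \emph{linear} if $\phi(r)=\theta r$.
\end{definition}

Condition \eqref{eq:tail} forces $\theta\ge0$. It holds for all functions of finite range, for the linear and power-law functions $r^{2\beta-1}$, $\beta\in[\frac12,1]$, of \cite{LLMTZ}, and for the derivatives of the potentials $(a+r^\alpha)^\gamma$ of \cite{LL}. Condition \eqref{eq:moment} is void for bounded $\phi$, and it always holds for Gaussian or compactly supported $\mu_0$. We do not assume that $\mu_0$ is exchangeable or has a density.

For a homogeneous system there is also an infinitesimal question. Let $\mathcal H_c$ be the space of bounded, almost everywhere continuous functions on $\R^+$ with compact support. For $h\in\mathcal H_c$ put $J_h(x)=\frac1N\sum_{i<j}\int_0^{|x_i-x_j|}h(r)\,dr$.

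\begin{definition}[Coercivity condition for one particle]\label{def:cc}
A homogeneous system satisfies the \emph{one-particle coercivity condition} on $[0,T]$ if, for every nonzero $h\in\mathcal H_c$,
\[
\mathcal I_T(h):=\E\bigg[\Big(\E\Big[\int_0^T\nabla J_h(X^t)\cdot dB^t\,\Big|\,X_1^{[0,T]}\Big]\Big)^2\bigg]>0 .
\]
\end{definition}

The quadratic form $\mathcal I_T$ is the Fisher information of the path $X_1^{[0,T]}$, and the condition says that it is coercive on each finite-dimensional subspace of $\mathcal H_c$. Without the conditioning it becomes $\E\int_0^T|\nabla J_h(X^t)|^2dt$, the form that governs identifiability under full observation \cite[Section 2.1]{LLMTZ}.

An \emph{automorphism} of \eqref{eq:sys} is a permutation $\sigma$ with $\sigma(1)=1$ and $\phi_{\sigma(i)\sigma(j)}=\phi_{ij}$ for all $i\neq j$. Let $\bar\mu_0$ be the average of $\mu_0$ over the automorphisms. Replacing $\mu_0$ by $\bar\mu_0$, or relabeling the particles $2,\dots,N$, does not change the law of $X_1$. Our main result says that, outside the linear case, there is no other ambiguity.

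\begin{theorem}\label{thm:main}
Let $T>0$. In {\rm(a)} and {\rm(b)}, let $(N,(\phi_{ij}),\mu_0)$ and $(\tilde N,(\tilde\phi_{ij}),\tilde\mu_0)$ be two systems in $\R^d$ such that $X_1^{[0,T]}$ and $\tilde X_1^{[0,T]}$ have the same law.
\begin{itemize}
\item[(a)] Suppose that $d\ge2$ and both systems are finite-range networks. Then $N=\tilde N$ and, after a relabeling of the particles $2,\dots,N$ of the second system,
\[
\phi_{ij}=\tilde\phi_{ij}\ \text{ for all } i\ne j,\qquad \bar\mu_0=\bar{\tilde\mu}_0 .
\]
\item[(b)] Suppose that $d\ge1$ and both systems are homogeneous. Then $\phi=\tilde\phi$. If $\phi\ne0$, then $N=\tilde N$. If $\phi$ is not linear, then also $\bar\mu_0=\bar{\tilde\mu}_0$.
\item[(c)] Every homogeneous system satisfies the one-particle coercivity condition on $[0,T]$.
\end{itemize}
\end{theorem}

Part (a) is proved in Section \ref{sec:net}, part (b) in Propositions \ref{prop:phi} and \ref{prop:mu}, and part (c) in Section \ref{sec:cc}. For confining homogeneous systems it follows that a single infinite trajectory of one particle determines $\phi$ and $N$ almost surely. On finite-dimensional hypothesis spaces, $M$ short trajectories of one particle give the rate $M^{-1/2}$ (Corollary \ref{cor:est}). Some restriction at infinity is necessary: (a) is false for linear networks, and (b) is false for $\phi=\sin$ (Remarks \ref{rmk:linear} and \ref{rmk:sharp}).

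The method is as follows. Because \eqref{eq:sys} is a gradient system, the likelihood of the observed path depends continuously on its endpoint and its space-time occupation measure. We can therefore evaluate it on limits of rapidly oscillating paths, along which the tagged particle is spread over space at each instant. As a function of this spreading, the likelihood is a Laplace transform. It yields the law of a Schr\"odinger potential, the \emph{hidden field}, which the unobserved particles generate on the whole space. For a network, we read off from this field the neighbors of the observed particles, add one of them to the observed set, and repeat. For long-range interactions, we compare the fields of widely separated configurations.

Several ingredients are classical. Removing the stochastic integral from a likelihood is the basis of robust filtering \cite{Clark}, and relaxed controls go back to Young \cite{Young}. Discontinuous forces are handled by time reversal, as in \cite{LZ,FPS}. Recovering a network vertex by vertex from a small accessible part has a precedent for spin systems with a known graph \cite{BM}. The closest statistical works are those of Pavliotis and Zanoni \cite{PZ1,PZ2,PZ3} and of Sharrock, Kantas and Pavliotis \cite{SKP1,SKP2}. They construct estimators from one or a few particles of a homogeneous ergodic system by using its mean-field limit. Theorem \ref{thm:main} is exact for each finite $N$, and we know of no earlier result that recovers a nonlinear network, its size and its initial law from one particle.

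Parts (a) and (b) are uniqueness statements. The proofs use rare paths, and we claim no nonparametric rate of convergence. The symmetry $\phi_{ij}=\phi_{ji}$ is essential to the method, and we leave open whether (a) holds for $d=1$.

Section \ref{sec:field} shows that the observed law determines the law of the hidden field. Section \ref{sec:net} treats networks and Section \ref{sec:hom} treats homogeneous systems. The appendix collects auxiliary results, and Table \ref{tab} lists the main notation.

\begin{table}[h]\centering
\caption{Notation}\label{tab}
\begin{tabular}{ll}\toprule
$k_{ij}$, $J$ & pair forces and total potential, see \eqref{eq:kJ}\\
$Z$, $Y$ & observed and hidden particles\\
$V_y$, $[V_y]$ & hidden field \eqref{eq:V}, and its class modulo constants\\
$S(\nu,z)$ & log-likelihood of a relaxed control, see Lemma \ref{lem:S}\\
$G_y$, $g$ & Laplacian of the field and its one-particle profile, see \eqref{eq:G}\\
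\bottomrule\end{tabular}
\end{table}

\section{The observed likelihood and the hidden field}\label{sec:field}

This section applies to both classes of systems. Put
\begin{equation}\label{eq:kJ}
k_{ij}(x)=\frac1N\phi_{ij}(|x|)\frac x{|x|},\quad k_{ij}(0)=0,\qquad J(x)=\frac1N\sum_{i<j}\int_0^{|x_i-x_j|}\phi_{ij}(r)\,dr .
\end{equation}
Then \eqref{eq:sys} reads $dX=-\nabla J(X)\,dt+dB$, with $\nabla_iJ(x)=\sum_{j\ne i}k_{ij}(x_i-x_j)$. A radial cutoff writes $k_{ij}=k^0_{ij}+k^1_{ij}$, where $k^0_{ij}$ is $C^1$ with bounded gradient and $k^1_{ij}$ is bounded with compact support. In particular,
\begin{equation}\label{eq:lip}
|k_{ij}(x)-k_{ij}(x')|\le C(1+|x-x'|).
\end{equation}
Hence \eqref{eq:sys} has a unique weak solution \cite[Section 5.3.B]{KS}. Its law $\PP$ on $[0,T]$ is equivalent to the law $\W$ of Brownian motion started from $\mu_0$, and
\begin{equation}\label{eq:girs}
\log\frac{d\PP}{d\W}=-\int_0^T\nabla J(X^s)\cdot dX^s-\frac12\int_0^T|\nabla J(X^s)|^2ds .
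\end{equation}

Suppose that $n$ of the particles are observed, in a given order. Write $X=(Z,Y)$, where $Z\in\R^{dn}$ is observed and $Y$ is hidden (and possibly empty). We use indices $a,b$ for observed particles and $j,l$ for hidden ones. The \emph{hidden field} of a configuration $y$ is the distribution on $\R^{dn}$ given by
\begin{equation}\label{eq:V}
V_y(z)=\frac12|\nabla J(z,y)|^2-\sum_{a,j}(\dv k_{aj})(z_a-y_j).
\end{equation}
It is the Schr\"odinger potential $\frac12|\nabla J|^2-\frac12\Delta J$, without the terms of $\Delta J$ that involve only $z$ or only $y$. Let $[V_y]$ be its class modulo additive constants. We regard $[V_y]$ as a point of $\R^{\mathbb N}$, by pairing it with a fixed dense sequence of test functions of integral zero. For each test function $\chi$, the map $y\mapsto\ip{V_y}\chi$ is continuous almost everywhere.

The induction in Section \ref{sec:net} requires the following statement for sums of laws.

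\begin{theorem}\label{thm:field}
Consider two finite families of systems, indexed by $\alpha$ and $\beta$, with $n$ observed particles each. Suppose that the forces $k_{ab}$ between observed particles are the same in all the systems, and that
\[
\sum_\alpha\Law(Z_\alpha^{[0,T]})=\sum_\beta\Law(\tilde Z_\beta^{[0,T]}).
\]
Then, after decreasing $T$ if necessary, the same equality holds for the joint laws of
\[
Z^{[0,T]}\quad\text{and}\quad\big(\ip{V_{Y^{t_i}}}{\chi_\ell}\big)_{i,\ell},
\]
for all finite sets of times $t_i\in(0,T]$ and of test functions $\chi_\ell$ of integral zero.
\end{theorem}

By disintegrating with respect to $Z^0$, we may assume that $Z^0=z_0$ is deterministic, if we allow the initial laws to be finite measures. Condition \eqref{eq:moment} persists, with the same $\delta$, for almost every $z_0$. Under $\W$, the paths $Z$ and $Y$ are now independent Brownian motions. We write $\E_Y$ for integration over $Y$.

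\subsection{The likelihood of a relaxed control}

A \emph{control} is a pair $(\nu,z)$, where $z\in\R^{dn}$ and $(\nu_s)_{s\in[0,T]}$ is a Borel family of probability measures on a ball of $\R^{dn}$. A continuous path $\gamma$ is identified with the control $((\delta_{\gamma_s})_s,\gamma_T)$. Controls $(\nu^m,z_m)$ \emph{converge} to $(\nu,z)$ if they are supported in a common ball, $z_m\to z$, and $\nu^m_s(dx)\,ds\to\nu_s(dx)\,ds$ weakly.

A control is \emph{regular} if $\nu_s(dx)\,ds$ does not charge the set of $x$ at which some $k_{ab}(x_a-x_b)$ is discontinuous. This set is Lebesgue null, so almost every Brownian path is regular.

\begin{lemma}\label{lem:S}
For $T$ smaller than a positive number independent of $z_0$, there are functionals $S(\nu,z)$ of $Y$, and a functional $\Theta$ of $Z$ depending only on the $k_{ab}$, with the following properties.
\begin{itemize}
\item[(i)] For almost every $\gamma$, we have $\frac{d\PP}{d\W}(\gamma,Y)=e^{\Theta(\gamma)+S(\gamma)}$ almost surely.
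\item[(ii)] If $\nu'_s-\nu_s=\sum_\ell\mathbf 1_{I_\ell}(s)\chi_\ell(x)\,dx$ for finitely many intervals $I_\ell$ and test functions $\chi_\ell$, then
\[
S(\nu',z)=S(\nu,z)-\sum_\ell\int_{I_\ell}\ip{V_{Y^s}}{\chi_\ell}\,ds .
\]
\item[(iii)] $\E_Ye^{4|S(\nu,z)|}$ is bounded when $z$ and the supports of the $\nu_s$ stay in a fixed ball.
\item[(iv)] If controls converge to a regular control, then $S$ and $e^S$ converge in $L^2$.
\end{itemize}
\end{lemma}

\begin{proof}
Let $k^\varepsilon_{ij}=k^0_{ij}+k^1_{ij}*\eta_\varepsilon$, where $\eta_\varepsilon$ is a radial mollifier, and let $J^\varepsilon$ be the corresponding potential. By It\^o's formula,
\begin{equation}\label{eq:ito}
-\int_0^T\nabla J^\varepsilon(X^s)\cdot dX^s=J^\varepsilon(X^0)-J^\varepsilon(X^T)+\sum_{i<j}\int_0^T(\dv k^\varepsilon_{ij})(X^s_i-X^s_j)\,ds .
\end{equation}
Apply Lemma \ref{lem:div} to the Brownian motions $(X_i-X_j)/\sqrt2$, conditionally on their starting points. It shows that the sum over observed pairs has a limit $\Theta(Z)$ in $L^1$, and that the sum over hidden pairs has a limit $\Theta'(Y)$ with all exponential moments. For a mixed pair, set
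\[
D^\varepsilon_{aj}(\nu)=\int_0^T\!\!\int(\dv k^\varepsilon_{aj})(Y^s_j-x_a)\,\nu_s(dx)\,ds .
\]
Averaging translates of a function against $\nu_s$ does not increase its $L^{2d}$ or $L^\infty$ norm. So Lemma \ref{lem:div}, applied to $Y_j-Y_j^0$, shows that $D^\varepsilon_{aj}(\nu)$ has a limit $D_{aj}(\nu)$ in $L^1$, \emph{uniformly in $\nu$}. It also bounds each exponential moment of $D_{aj}(\nu)$ uniformly in $\nu$. Define
\begin{equation}\label{eq:S}
S(\nu,z)=J(z_0,Y^0)-J(z,Y^T)-\frac12\int_0^T\!\!\int|\nabla J(x,Y^s)|^2\nu_s(dx)\,ds+\sum_{a,j}D_{aj}(\nu)+\Theta'(Y).
\end{equation}
Letting $\varepsilon\to0$ in \eqref{eq:ito} and using \eqref{eq:girs} and Fubini's theorem gives (i). Property (ii) follows from \eqref{eq:V} and \eqref{eq:S}.

For (iii), let the ball have center $z_0$ and radius $R$. Put
\[
\xi=1+\max_{i,j}|k_{ij}(X^0_i-X^0_j)|,\qquad\zeta=\sup_{s\le T}|Y^s-Y^0| .
\]
By \eqref{eq:lip}, for $T\le1$ and any $\eta>0$, the first three terms of \eqref{eq:S} together are bounded in absolute value by
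\[
C(\xi+\zeta+R)(\zeta+R)+CT(\xi+\zeta+R)^2\le(\eta+C'T)\xi^2+C_\eta(\zeta^2+R^2).
\]
Choose $\eta$ and then $T$ small, independently of $R$ and $z_0$. Then (iii) follows from H\"older's inequality, the Gaussian tail of $\zeta$, and \eqref{eq:moment} (for a network, $\xi$ is bounded).

For (iv), it suffices by (iii) to prove convergence in probability. Let $(\nu,z)$ be the limit. Since it is regular and $Y^s$ has a density for $s>0$, Fubini's theorem shows that, almost surely, the locally bounded function $(s,x)\mapsto|\nabla J(x,Y^s)|^2$ is continuous $\nu_s(dx)\,ds$-almost everywhere. Its integrals therefore converge. Each $D^\varepsilon_{aj}$ converges because its integrand is continuous, and then $D_{aj}$ converges because the approximation is uniform in $\nu$.
\end{proof}

\begin{lemma}\label{lem:dense}
Let $\mathcal P$ be a set of paths from $z_0$ of full Wiener measure. Every control is a limit of paths in $\mathcal P$.
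\end{lemma}

\begin{proof}
Divide $[0,T]$ into short intervals. On each of them, approximate the time average of $\nu_s$ by a finite convex combination of point masses, and let a step path spend the corresponding fraction of time at each point. Changing this path on a set of times of small measure makes it continuous, with initial point $z_0$ and endpoint $z$. Finally, $\mathcal P$ is dense for the uniform norm among the continuous paths from $z_0$.
\end{proof}

\subsection{The law of the hidden field}

\begin{proof}[Proof of Theorem \ref{thm:field}]
By Lemma \ref{lem:S}(i), the density of $Z$ with respect to Wiener measure is $e^{\Theta(\gamma)}\E_Ye^{S(\gamma)}$. The factor $e^\Theta$ is common to all the systems. Hence
\begin{equation}\label{eq:equal}
\sum_\alpha\E_Ye^{S_\alpha(\nu,z)}=\sum_\beta\E_Ye^{\tilde S_\beta(\nu,z)}
\end{equation}
holds for almost every path. By Lemmas \ref{lem:dense} and \ref{lem:S}(iv), it holds for every regular control.

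Fix a regular path $\gamma$, and a smooth compactly supported probability density $m$ that is positive on the supports of the $\chi_\ell$. For small $\tau>0$ and small real $\lambda=(\lambda_{i\ell})$, put
\begin{equation}\label{eq:nu}
\nu^{\tau,\lambda}_s=\begin{cases}\big(m+\sum_\ell\lambda_{i\ell}\chi_\ell\big)(x)\,dx,&s\in[t_i-\tau,t_i],\\ \delta_{\gamma_s},&\text{for all other } s.\end{cases}
\end{equation}
With the endpoint $\gamma_T$, this is a regular control. Write $S^\tau=S(\nu^{\tau,0},\gamma_T)$. By Lemma \ref{lem:S}(ii),
\begin{equation}\label{eq:A}
S(\nu^{\tau,\lambda},\gamma_T)=S^\tau-\lambda\cdot A^\tau,\qquad A^\tau_{i\ell}=\int_{t_i-\tau}^{t_i}\ip{V_{Y^s}}{\chi_\ell}\,ds .
\end{equation}
Thus \eqref{eq:equal} says that two finite measures have finite and equal Laplace transforms near the origin. These measures coincide, so for bounded continuous $f$,
\[
\sum_\alpha\E_Y\big[e^{S^\tau_\alpha}f(A^\tau_\alpha/\tau)\big]=\sum_\beta\E_Y\big[e^{\tilde S^\tau_\beta}f(\tilde A^\tau_\beta/\tau)\big].
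\]
As $\tau\to0$, we have $e^{S^\tau}\to e^{S(\gamma)}$ in $L^2$. Also $A^\tau_{i\ell}/\tau\to\ip{V_{Y^{t_i}}}{\chi_\ell}$ almost surely, because $Y^{t_i}$ has a density. Pass to the limit, multiply by $e^{\Theta(\gamma)}$ and by a bounded Borel function of $\gamma$, and integrate against Wiener measure. By Lemma \ref{lem:S}(i), this gives the theorem.
\end{proof}

\section{Networks with interactions of finite range}\label{sec:net}

In this section $d\ge2$, and we prove Theorem \ref{thm:main}(a). We first show that the field felt by one particle reveals where its neighbors are and how it interacts with each of them. We then enlarge the observed set one particle at a time.

\subsection{The field determines the neighbors}

Call a vector field a \emph{force} if it has the form $\kappa(|x|)x/|x|$, with $\kappa$ bounded, Borel and compactly supported. Given a finite set $P\subset\R^d$, nonzero forces $k_p$ and arbitrary vectors $f_p\in\R^d$ for $p\in P$, define the compactly supported distribution
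\begin{equation}\label{eq:F}
F(z)=\frac12\Big|\sum_{p\in P}k_p(z-p)\Big|^2+\sum_{p\in P}\Big(\frac12|k_p|^2-f_p\cdot k_p-\dv k_p\Big)(z-p).
\end{equation}

\begin{lemma}\label{lem:peel}
The distribution $F$ determines the set $P$ and the forces $k_p$.
\end{lemma}

\begin{proof}
Suppose that $(\tilde P,\tilde k,\tilde f)$ gives the same $F$. Extend both sets of data by zero to $P\cup\tilde P$, and put $u_p=k_p-\tilde k_p$ and $\delta_p=f_p-\tilde f_p$. Factoring the differences of squares gives
\begin{equation}\label{eq:diff}
\sum_p\big[u_p(z-p)\cdot b_p(z)-(\dv u_p+\delta_p\cdot\tilde k_p)(z-p)\big]=0
\end{equation}
with bounded vector fields $b_p$. Let $r_p$ be the smallest radius outside which $|u_p|+|\delta_p||\tilde k_p|$ vanishes almost everywhere. The term of index $p$ is supported in the closed ball $\bar B(p,r_p)$, and it vanishes if $r_p=0$. We must show that all $r_p$ are zero.

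Suppose not, and keep only the indices with $r_p>0$. The centers are distinct and $d\ge2$, so there is a unit vector $e_0$ for which the numbers $p\cdot e_0+r_p$ are distinct. Take the index $p$ for which this number is largest. The point $p+r_pe_0$ has a neighborhood that meets none of the other balls.

Write $u_p(re)=u(r)e$ and $\tilde k_p(re)=\kappa(r)e$ for $|e|=1$. For $r$ in an open interval $I\ni r_p$ bounded away from zero, and $e$ near $e_0$, equation \eqref{eq:diff} becomes
\[
u'(r)+\frac{d-1}r\,u(r)+\kappa(r)\,\delta_p\cdot e=u(r)\,e\cdot b_p(p+re)
\]
in the sense of distributions. All terms other than $u'$ are bounded, so $u$ is Lipschitz on $I$. For almost every $e$ near $e_0$ we obtain
\[
|u'+\kappa\,\delta_p\cdot e|\le C|u|\quad\text{almost everywhere on } I.
\]
If $\delta_p\neq0$, we use two such directions with different values of $\delta_p\cdot e$. In either case it follows that
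\[
|u'|+|\delta_p||\kappa|\le C'|u|\quad\text{almost everywhere on }I .
\]
Since $u=0$ to the right of $r_p$, Gr\"onwall's inequality gives $u=0$ on $I$. Hence also $|\delta_p||\kappa|=0$ on $I$. This contradicts the minimality of $r_p$.
\end{proof}

\subsection{Reconstruction of the network}

\begin{proof}[Proof of Theorem \ref{thm:main}(a)]
Since the first network is connected, we may number its hidden particles so that every particle $n\ge2$ interacts with some particle $a<n$. For $n\le N$, let $I_n$ be the set of injections $\iota:\{1,\dots,n\}\to\{1,\dots,N\}$ such that
\[
\iota(1)=1,\qquad k_{\iota(a)\iota(b)}=k_{ab}\quad\text{for }a<b\le n.
\]
Let $\tilde I_n$ be the set of injections into $\{1,\dots,\tilde N\}$ with $\iota(1)=1$ and $\tilde k_{\iota(a)\iota(b)}=k_{ab}$. Write $X_\iota$ for the path of $(X_{\iota(1)},\dots,X_{\iota(n)})$ on $[0,T]$. Decreasing $T$ finitely many times, we prove by induction that
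\begin{equation}\label{eq:ind}
\sum_{\iota\in I_n}\Law(X_\iota)=\sum_{\iota\in\tilde I_n}\Law(\tilde X_\iota),\qquad n=1,\dots,N .
\end{equation}

For $n=1$ this is the hypothesis. Assume it for some $n<N$. Each $\iota$ specifies $n$ observed particles, and the forces between them are the same for all $\iota$ in both networks. By Theorem \ref{thm:field}, equality \eqref{eq:ind} extends to the laws of
\[
U=\big(X_\iota,\ ([V_{Y^t}])_{t\in\mathbb Q\cap(0,T]}\big).
\]
Call a hidden particle $j$ an \emph{extension} of $\iota$ if $k_{\iota(a)j}=k_{a,n+1}$ for all $a\le n$, and likewise in the second network. Pairs consisting of $\iota$ and one of its extensions correspond exactly to the elements of $I_{n+1}$, respectively $\tilde I_{n+1}$.

We claim that, when the hidden positions $y_j$ are distinct, $[V_y]$ determines the set of positions of the extensions, by a rule that is the same for every $\iota$ and both networks. Fix $a\le n$, a unit vector $e$, and test functions $\chi,\chi_0$ on $\R^d$ with integrals $0$ and $1$. Pair $V_y$ with
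\[
\chi(z_a)\prod_{b\ne a}\chi_0(z_b-Rbe).
\]
For large $R$, on the support of this function, each observed particle $b\ne a$ is out of range of all other particles. Expanding \eqref{eq:V}, the pairing is then $\ip{F_a}\chi$. Here $F_a$ is \eqref{eq:F} with $P$ the set of positions of the hidden neighbors of $\iota(a)$, and
\[
k_{y_j}=k_{\iota(a)j},\qquad f_{y_j}=\sum_{l\ne j,\ l\text{ hidden}}k_{jl}(y_j-y_l).
\]
So $[V_y]$ determines $F_a$ modulo constants, and hence $F_a$ itself, since its support is compact. Apply Lemma \ref{lem:peel} for each $a$. Because the positions are distinct, we obtain the pair $\big(y_j,(k_{\iota(a)j})_{a\le n}\big)$ for every hidden particle whose list of forces is not zero. The list $(k_{a,n+1})_{a\le n}$ is not zero by our numbering, so the claim follows.

Since $d\ge2$ and $\PP$ is equivalent to $\W$, almost surely no two particles meet at a positive time. A finite set of continuous paths that do not meet on $(0,T]$ is determined by the sets of their positions at rational times. Therefore, for bounded Borel $\psi$, the random variable
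\[
\sum_{j\text{ an extension of }\iota}\psi(X_\iota,X_j)
\]
is a function of $U$, and it is the same function for every $\iota$ and both networks. Apply Lemma \ref{lem:meas} on the disjoint union, over $I_n$ and $\tilde I_n$, of the spaces of paths without collisions at positive times. It shows that the sums of the expectations of this variable over $I_n$ and over $\tilde I_n$ agree. This is \eqref{eq:ind} for $n+1$.

The identity belongs to $I_N$, so \eqref{eq:ind} shows that $\tilde I_N$ is not empty. Thus $\tilde N\ge N$, and by symmetry $\tilde N=N$. Relabel the second network by an element of $\tilde I_N$. Then $\tilde k_{ij}=k_{ij}$, so $\tilde\phi_{ij}=\phi_{ij}$, and $I_N=\tilde I_N$ is the group of automorphisms. Evaluating \eqref{eq:ind} at time zero gives $\bar\mu_0=\bar{\tilde\mu}_0$.
\end{proof}

\begin{remark}\label{rmk:linear}
Nonlinearity is what makes the network visible. A linear network has the form $dX=-(L\otimes I_d)X\,dt+dB$, where $L$ is symmetric and annihilates $(1,\dots,1)$. Let $O$ be an orthogonal matrix fixing $(1,0,\dots,0)$ and $(1,\dots,1)$. Then $(O\otimes I_d)X$ is the linear network with matrix $OLO^T$, and it has the same first particle. For $N\ge4$ and generic $L$, this gives a continuum of networks with the same observed law.
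\end{remark}

\section{Homogeneous systems with long-range interactions}\label{sec:hom}

We now prove Theorem \ref{thm:main}(b) and (c), for any $d\ge1$. Only particle $1$ is observed, so $y=(y_2,\dots,y_N)$. The forces need not have an outer edge, and we replace Lemma \ref{lem:peel} by a study of widely separated particles.

\subsection{The field of separated particles}

Let $\omega(r)=(\phi(r)-\theta r)/N$ and $w(x)=\omega(|x|)x/|x|$. By \eqref{eq:tail}, the field $w$ is $C^2$ outside a ball, satisfies \eqref{eq:lip}, and
\begin{equation}\label{eq:w}
|\nabla w(x)|+|x|\,|\nabla^2w(x)|\to0\qquad\text{as }|x|\to\infty .
\end{equation}
With $\bar x=\frac1N\sum_ix_i$, we have $\nabla_iJ=\theta(x_i-\bar x)+\sum_{j\ne i}w(x_i-x_j)$. Expanding \eqref{eq:V} gives
\begin{equation}\label{eq:G}
G_y:=\Delta V_y=c_\infty+\sum_jg(\cdot-y_j)+\sum_{j<l}\Delta_zq(\cdot,y_j,y_l),
\end{equation}
where
\begin{gather*}
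c_\infty=d\theta^2(1-1/N),\qquad g=\Delta v,\qquad v=|w|^2+\theta\,x\cdot w-\dv w,\\
q(z,p,p')=w(z-p)\cdot\big[w(z-p')-w(p-p')\big]+w(z-p')\cdot w(p-p').
\end{gather*}
The distribution $g$ is even, $q$ is symmetric in $(p,p')$, and $G_y$ is a function of $[V_y]$.

\begin{lemma}\label{lem:cluster}
As distributions in $z$, we have $g(z-p)\to0$ when $|p|\to\infty$, and $\Delta_zq(z,p,p')\to0$ when $|p|+|p'|\to\infty$. Consequently, for configurations $y^m$ and points $o_m$:
\begin{itemize}
\item[(i)] $G_{y^m}(o_m+\cdot)\to c_\infty$ if all $y^m_j-o_m$ tend to infinity;
\item[(ii)] $G_{y^m}(o_m+\cdot)\to c_\infty+g(\cdot-p)$ if one of them tends to $p$ and the others tend to infinity.
\end{itemize}
\end{lemma}

\begin{proof}
By \eqref{eq:w}, the functions $\Delta|w|^2$, $\Delta(x\cdot w)$ and $\dv w$ tend to zero at infinity. This gives the claim for $g$.

For $q$, we may assume that $|p|\le|p'|$, that $z$ is bounded, and that $p$ either is bounded or tends to infinity. The Laplacian of the last term of $q$ is $o(|p'|^{-1})\,O(|p'|)$. If $p$ is bounded, the bracket tends to zero uniformly, and so does the first term. If $|p|\to\infty$, the bracket is $O(|p|)$ by \eqref{eq:lip}, and the Laplacian of the first term is
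\[
o(|p|^{-1})\,O(|p|)+o(1)+O(|p|)\,o(|p'|^{-1})=o(1).\qedhere
\]
\end{proof}

\begin{lemma}\label{lem:ric}
For given $N$ and $\theta$, the profile $g$ determines $\phi$. In particular, $g=0$ if and only if $\phi$ is linear.
\end{lemma}

\begin{proof}
If $g=\tilde g$, then $v-\tilde v$ is harmonic and invariant under orthogonal maps, so it is a constant $\kappa$. By symmetry assume $\kappa\ge0$. Then
\[
\dv(\tilde w-w)=\kappa+(\tilde w-w)\cdot(\theta x+w+\tilde w).
\]
So $u=\tilde\omega-\omega$ is locally Lipschitz on $(0,\infty)$ and
\begin{equation}\label{eq:ric}
u'=\kappa+u^2+\Big(\theta r+2\omega-\frac{d-1}r\Big)u .
\end{equation}
Moreover $r^{d-1}u(r)\to0$ as $r\to0$. For $d\ge2$ this holds because $u$ is locally bounded, and for $d=1$ because $\tilde w-w$ is odd with locally bounded derivative. With $m(r)=r^{d-1}\exp\big(-\int_0^r(\theta s+\omega+\tilde\omega)\,ds\big)$, we obtain $m(r)u(r)=\kappa\int_0^rm$.

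If $\kappa=0$, then $u=0$, as required. If $\kappa>0$, then $u>0$. By \eqref{eq:tail}, $\liminf_{r\to\infty}(\theta r+2\omega)\ge0$, whether $\theta>0$ or $\theta=0$. For large $r$, \eqref{eq:ric} therefore gives
\[
u'\ge\kappa+u^2-\sqrt\kappa\,u\ge(\kappa+u^2)/2 .
\]
So $u$ blows up at a finite radius, which is impossible.
\end{proof}

\subsection{The interaction function and the number of particles}

\begin{proposition}\label{prop:phi}
Under the hypotheses of Theorem \ref{thm:main}(b), $\phi=\tilde\phi$, and $N=\tilde N$ unless $\phi=0$.
\end{proposition}

\begin{proof}
By Theorem \ref{thm:field}, the fields $G_{Y^t}$ and $\tilde G_{\tilde Y^t}$ have the same law for small $t>0$. The ranges of $G$ and $\tilde G$ are analytic sets, hence measurable for this law, and $Y^t$, $\tilde Y^t$ have positive densities. So for almost every $y$ there is $\tilde y$ with $G_y=\tilde G_{\tilde y}$, and conversely. Lemma \ref{lem:cluster}(i) gives $c_\infty=\tilde c_\infty$.

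Suppose first that one of the functions, say $\phi$, is not linear, so that $g\ne0$. Choose configurations with $G_{y^m}=\tilde G_{\tilde y^m}$ such that all distances $|y^m_j-y^m_l|$, $j\ne l$, tend to infinity. Along a subsequence, each difference $\tilde y^m_l-y^m_j$ converges or tends to infinity. For every $j$, at least one of them converges; otherwise Lemma \ref{lem:cluster} with $o_m=y^m_j$ would give $g=0$. Different $j$ require different $l$, so $\tilde N\ge N$. Also $\tilde\phi$ is not linear, since $\tilde G$ is not identically $c_\infty$. By symmetry, $N=\tilde N$, and then $c_\infty=\tilde c_\infty$ gives $\theta=\tilde\theta$.

Now exactly one $l$ corresponds to each $j$, and Lemma \ref{lem:cluster}(ii) gives $g=\tilde g(\cdot-p)$ for some $p$. Both profiles are even, so $g$ has period $2p$. Since $g$ is nonzero and vanishes at infinity, $p=0$. Lemma \ref{lem:ric} gives $\phi=\tilde\phi$.

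Suppose next that both functions are linear. If $c_\infty=0$, both vanish. Otherwise consider
\[
\xi^t=\nabla V_{Y^t}(X^t_1)=\theta^2(X_1^t-\bar X^t).
\]
By Theorem \ref{thm:field}, its law is the same in both systems for small $t$. It is an Ornstein--Uhlenbeck process with rate $\theta$, and
\[
\E|\xi^t|^2=\tfrac12\theta c_\infty+Ce^{-2\theta t}
\]
for a constant $C$. The two expressions agree for all $t$ by analyticity. Letting $t\to\infty$ gives $\theta=\tilde\theta$, and then $c_\infty=\tilde c_\infty$ gives $N=\tilde N$.
\end{proof}

\subsection{The initial law}

We next show that finitely many values of the field locate the hidden particles exactly when they are far apart. Given a finite family of test functions $\chi_\ell$, put $\Gamma(u)=(\ip{g(\cdot-u)}{\chi_\ell})_\ell$ for $u\in\R^d$. If $g\ne0$, the family can be enlarged so that
\begin{equation}\label{eq:Gamma}
\Gamma(0)\ne0,\qquad D\Gamma(0)\text{ is injective},\qquad\Gamma(u)\ne\Gamma(0)\text{ for }u\ne0 .
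\end{equation}
Indeed, $g$ vanishes at infinity, so it has no nonzero period, and hence no vanishing directional derivative. Finitely many test functions thus give the first two properties. These imply the third for small and for large $u$. The remaining values of $u$ form a compact set, for which finitely many more test functions suffice.

Fix distinct points $e_2,\dots,e_N\in\R^d$, write $e=(e_2,\dots,e_N)$, and set
\[
F_R(y)=\big(\ip{G_y-c_\infty}{\chi_\ell(\cdot-Re_j)}\big)_{j,\ell}.
\]

\begin{lemma}\label{lem:chart}
\begin{itemize}
\item[(i)] As $R\to\infty$, $F_R(Re+u)\to(\Gamma(u_j))_j$ in $C^1$ on bounded sets of $u=(u_2,\dots,u_N)$.
\item[(ii)] Assume \eqref{eq:Gamma}. For every large $R$ there are $\eta>0$ and an open ball $O$ about $Re$, disjoint from its permuted copies, such that $F_R$ is a $C^1$ embedding of $\bar O$, and every $y$ with $|F_R(y)-F_R(Re)|<\eta$ has a permutation in $O$.
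\end{itemize}
\end{lemma}

\begin{proof}
(i) After a translation by $Re_j$, the error is a sum of terms $\ip{g(\cdot-p')}\chi$ and $\ip{\Delta_zq(\cdot,p,p')}\chi$. Here $|p'|$ and $|p-p'|$ are of order $R$, and $p$ is bounded or of order $R$. These terms are $C^1$ in $(p,p')$, as one sees by substituting $z+p$ for $z$ in the second. They tend to zero by Lemma \ref{lem:cluster}. So do $\nabla_{p'}$ of the first and $\nabla_p+\nabla_{p'}$ of the second, because these operations replace $\chi$ by $\nabla\chi$. It remains to consider
\[
\nabla_{p'}q=\big[\nabla w(p-p')-\nabla w(z-p')\big]w(z-p)-\nabla w(z-p')\,w(p-p')-\nabla w(p-p')\,w(z-p').
\]
If $p$ is bounded, the first term tends to zero locally uniformly. The $z$-gradient of each other term, and of the first when $|p|$ is of order $R$, is a sum of products $\nabla w\,\nabla w$ and $w\,\nabla^2w$ evaluated at points of size $R$. It tends to zero by \eqref{eq:w}.

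(ii) By (i) and the injectivity of $D\Gamma(0)$, there is $\delta>0$ such that $F_R$ embeds the closed ball of radius $\delta$ about $Re$ for all large $R$. Suppose that the last assertion fails for this ball. Then there are $R_m\to\infty$ and $y^m$ with $F_{R_m}(y^m)\to(\Gamma(0))_j$, such that no permutation of $y^m$ is within $\delta$ of $R_me$. Along a subsequence, each $y^m_l-R_me_j$ converges or tends to infinity. Since $\Gamma(0)\ne0$, Lemma \ref{lem:cluster} shows that at least one converges for each $j$. By counting, exactly one does. Its limit $p$ satisfies $\Gamma(p)=\Gamma(0)$, so $p=0$. This is a contradiction.
\end{proof}

\begin{proposition}\label{prop:mu}
Under the hypotheses of Theorem \ref{thm:main}(b), if $\phi$ is not linear, then $\bar\mu_0=\bar{\tilde\mu}_0$.
\end{proposition}

\begin{proof}
The two systems have the same $N$ and $\phi$, and we may start them from $\bar\mu_0$ and $\bar{\tilde\mu}_0$. Take $R$, $O$ and $\eta$ from Lemma \ref{lem:chart}, and let $O'=\{y\in O:|F_R(y)-F_R(Re)|<\eta\}$. For compact $K\subset O'$, we have $F_R(y)\in F_R(K)$ exactly when a permutation of $y$ lies in $K$.

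By Theorem \ref{thm:field} and the symmetry of the initial laws, the laws of $X^t$ and $\tilde X^t$ therefore agree on $\R^d\times O'$ for all small $t>0$. Their densities solve the same Fokker--Planck equation. By Theorem \ref{thm:ucp}, they agree everywhere. Now let $t\to0$.
\end{proof}

\begin{remark}\label{rmk:sharp}
The exceptions and the conditions at infinity in Theorem \ref{thm:main}(b) cannot simply be dropped.

For linear $\phi$, the pair $(X_1,\bar X)$ solves a closed equation, so the rest of the initial law is invisible.

For $d=1$ and $N=2$, the substitution $X_2\mapsto X_2+\pi$ turns $\phi=\sin$ into $\phi=-\sin$ without changing $X_1$.

For $d=1$, $N=2$ and $\phi=-2\tanh$, only the last condition in \eqref{eq:tail} fails, and the field is constant. As in the example of Bene\v s \cite{Benes}, $X_1$ is then a Brownian motion with a random drift $\pm1$. Its law involves $X_2^0$ only through $\E[\tanh(X_1^0-X_2^0)\mid X_1^0]$.
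\end{remark}

\subsection{The coercivity condition for one particle}\label{sec:cc}

Fix a nonzero $h\in\mathcal H_c$. The function $\phi+\epsilon h$ satisfies \eqref{eq:tail} and \eqref{eq:moment} with the same $\theta$ and $\mu_0$. The associated quantities $S$, $V$, $g$ and $F_R$ are quadratic polynomials in $\epsilon$. We denote their derivatives at $\epsilon=0$ by a dot. Each derivative is half the difference of the values at $\epsilon=\pm1$, so it inherits the bounds and limits proved above. By \eqref{eq:girs}, $\dot S=-\int_0^T\nabla J_h(X^t)\cdot dB^t$ under $\PP$.

The following is the infinitesimal form of Theorem \ref{thm:field}.

\begin{lemma}\label{lem:lin}
Suppose that $\mathcal I_T(h)=0$. After decreasing $T$, the following holds. If $F(y)=(\ip{V_y}{\chi_\ell})_\ell$ for finitely many test functions of integral zero, and $f\in C^1_c$, then
\begin{equation}\label{eq:lin}
\E\big[f(F(Y^T))\,\dot S+\nabla f(F(Y^T))\cdot\dot F(Y^T)\big]=0 .
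\end{equation}
\end{lemma}

\begin{proof}
By the martingale property, $\mathcal I_T(h)$ is nondecreasing in $T$, so we may take $T$ small. We condition on $X_1^0$ as before. The hypothesis says that $\E_Y[e^S\dot S]=0$ for almost every path. By Lemmas \ref{lem:dense} and \ref{lem:S}(iv), the same holds for every control, since all controls are regular when $n=1$. For the controls \eqref{eq:nu} with the single time $t_1=T$, formula \eqref{eq:A} gives
\[
\E_Y\big[e^{S^\tau-\lambda\cdot A^\tau}(\dot S^\tau-\lambda\cdot\dot A^\tau)\big]=0
\]
for small real $\lambda$. By Lemma \ref{lem:S}(iii), the left side is holomorphic where $|\operatorname{Re}\lambda|$ is small. It therefore vanishes for all imaginary $\lambda$. Fourier inversion gives
\[
\E_Y\big[e^{S^\tau}\big(f(A^\tau/\tau)\,\dot S^\tau+\nabla f(A^\tau/\tau)\cdot\dot A^\tau/\tau\big)\big]=0
\]
for $f\in C_c^\infty$, and then for $f\in C^1_c$. The variables $\dot A^\tau/\tau$ are bounded, uniformly in $\tau$, by a polynomial in the variables $\xi,\zeta$ from the proof of Lemma \ref{lem:S}. We may thus let $\tau\to0$, and then integrate over $\gamma$ and $X_1^0$.
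\end{proof}

\begin{proof}[Proof of Theorem \ref{thm:main}(c)]
Suppose that $\mathcal I_T(h)=0$. We first note that $\dot g\ne0$. Indeed, $\dot v=(2w+\theta x)\cdot\dot w-\dv\dot w$ has compact support, so $\Delta\dot v=0$ would imply $\dot v=0$. That is a homogeneous linear first-order equation for $h$ on $(0,\infty)$, and its only compactly supported solution is zero.

Let $\phi$ be linear. Then $F=\ip{G_y}\chi$ is constant for each test function $\chi$, and $\dot G_y=\sum_j\dot g(\cdot-y_j)$. In \eqref{eq:lin}, choose $f$ with value $0$ and derivative $1$ at this constant. We get $\dot g*\pi=0$, where $\pi=\sum_j\Law(Y_j^T)$. The Fourier transform of $\pi$ does not vanish near the origin, and that of $\dot g$ is entire. Hence $\dot g=0$, a contradiction.

Let $\phi$ be nonlinear. Since $\dot g$ is even, there is an even test function $\chi_1$ with $\ip{\dot g}{\chi_1}\ne0$. Complete it to a family satisfying \eqref{eq:Gamma}. By parity, $\ip{\nabla g}{\chi_1}=0$, so $\dot\Gamma(0)$ is not in the range of $D\Gamma(0)$. By Lemma \ref{lem:chart}(i), applied to $\phi$ and to $\phi\pm h$, the vector $\dot F_R(Re)$ is not in the range of $DF_R(Re)$ for large $R$. Moreover $\dot F_R$ is continuous near $Re$.

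Thus there is a $C^1$ function $f_0$, defined near $F_R(Re)$, that vanishes on the submanifold $F_R(\bar O)$ and satisfies $\nabla f_0(F_R(Re))\cdot\dot F_R(Re)>0$. Put $f=\psi f_0$, where $\psi\ge0$ is a smooth cutoff of small support with $\psi(F_R(Re))=1$. By Lemma \ref{lem:chart}(ii), every $y$ with $F_R(y)\in\operatorname{supp}\psi$ has a permutation in $O$ close to $Re$. Both $F_R$ and $\dot F_R$ are invariant under permutations. Consequently, for all $y$,
\[
f(F_R(y))=0,\qquad\nabla f(F_R(y))\cdot\dot F_R(y)\ge0,
\]
with strict inequality near $Re$. Up to an additive constant, $F_R$ has the form required in Lemma \ref{lem:lin}. Since $Y^T$ has a positive density, this contradicts \eqref{eq:lin}.
\end{proof}

\subsection{Consequences for estimation}

\begin{corollary}\label{cor:est}
\begin{itemize}
\item[(i)] Among homogeneous systems with $\liminf_{r\to\infty}\phi(r)>0$, the pair $(N,\phi)$ is almost surely determined by the single trajectory $X_1^{[0,\infty)}$.
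\item[(ii)] Let $(N,\phi_*,\mu_0)$ be a known homogeneous system, and let $K$ be a compact set in a finite-dimensional subspace of $\mathcal H_c$. There is an estimator $\hat h_M$, based on $M$ independent copies of $X_1^{[0,T]}$, such that $\E\|\hat h_M-h\|^2\le C_h/M$ whenever $\phi=\phi_*+h$ with $h\in K$.
\end{itemize}
\end{corollary}

\begin{proof}
(i) By \eqref{eq:girs} and \eqref{eq:ito}, the functional $e^{-2J(X^0)}\,d\PP/d\W$ is invariant under time reversal. So the relative positions $(X_j-X_1)_{j\ge2}$ have the invariant density proportional to $e^{-2J}$, as in \cite{LLMTZ,LL}. It is integrable because $\Phi(r)=\int_0^r\phi$ grows at least linearly. It satisfies \eqref{eq:moment} because $(\phi^2)'\le C\phi$ for large $r$, so that $\phi^2\le C\Phi+C'$.

The transition probabilities of the relative positions are equivalent to Lebesgue measure, so the ergodic theorem applies from any initial law. The empirical law of the paths $(X_1^{m+t}-X_1^m)_{t\in[0,1]}$, $m=1,2,\dots$, therefore converges almost surely. Its limit is the law of $X_1^{[0,1]}$ for the system with $X_1^0=0$ and stationary relative positions. This law determines $(N,\phi)$ by Theorem \ref{thm:main}(b).

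(ii) Choose continuous functions $f_m$ on path space, with $|f_m|\le2^{-m}$, that separate finite signed measures. Put $\Psi(h)=(\E_hf_m(X_1))_{m\ge1}\in\ell^2$. Since $\nabla J_{h'}$ is bounded for $h'\in\mathcal H_c$, the Girsanov density is differentiable in $L^1$, and
\[
D\Psi(h)h'=-\Big(\E_h\Big[f_m(X_1)\int_0^T\nabla J_{h'}(X^t)\cdot dB^t\Big]\Big)_m .
\]
The map $\Psi$ is injective by Theorem \ref{thm:main}(b), and $D\Psi(h)$ is injective by (c). By compactness, $\|\Psi(h')-\Psi(h)\|\ge c_h\|h'-h\|$ for all $h'\in K$, with $c_h>0$.

Let $\hat\Psi$ be the vector of empirical means, and let $\hat h_M$ be a measurable minimizer of $\|\Psi(\cdot)-\hat\Psi\|$ on $K$. Then $c_h\|\hat h_M-h\|\le2\|\hat\Psi-\Psi(h)\|$, and $\E\|\hat\Psi-\Psi(h)\|^2\le1/M$.
\end{proof}

\appendix
\section{Appendix}

\subsection{Divergences along a Brownian path}

The next lemma is a form of the forward--backward decomposition of \cite{LZ,FPS}.

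\begin{lemma}\label{lem:div}
Let $\beta$ be a standard Brownian motion in $\R^d$ and $T\le1$. There is a linear map $f\mapsto\D(f)$ from bounded Borel functions $f:[0,T]\times\R^d\to\R^d$ to random variables such that
\[
\E|\D(f)|\le C\sup_s\|f(s,\cdot)\|_{L^{2d}},\qquad\sup_{\|f\|_\infty\le L}\E e^{|\D(f)|}<\infty\ \text{ for every }L,
\]
and $\D(f)=\int_0^T\dv f(s,\beta_s)\,ds$ whenever $f$ is $C^1$ in space with bounded gradient.
\end{lemma}

\begin{proof}
The process $\hat\beta_s=\beta_{T-s}-\beta_T+\int_0^s\frac{\beta_{T-u}}{T-u}\,du$ is a Brownian motion in the filtration of the reversed path. Define
\[
\D(f)=\int_0^Tf(s,\beta_s)\cdot\frac{\beta_s}s\,ds-\int_0^Tf(s,\beta_s)\cdot d\beta_s-\int_0^Tf(T-s,\beta_{T-s})\cdot d\hat\beta_s .
\]
For smooth $f$, this is the backward It\^o integral of $f$ minus the forward one, which equals $\int_0^T\dv f(s,\beta_s)\,ds$. Mollification extends the identity to the stated class.

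By H\"older's inequality, $\E|f(s,\beta_s)|^2\le Cs^{-1/2}\|f(s,\cdot)\|^2_{L^{2d}}$. The It\^o isometry and the Cauchy--Schwarz inequality then give the first bound. For the second, the two martingales have quadratic variation at most $L^2$. Moreover, $\int_0^T|\beta_s|s^{-1}ds$ has all exponential moments, by Jensen's inequality for the probability measure $ds/(2\sqrt{sT})$.
\end{proof}

\subsection{Measurability and unique continuation}

\begin{lemma}\label{lem:meas}
Let $U:\Omega\to E$ be a Borel map between standard Borel spaces. Let $Q,\tilde Q$ be finite measures on $\Omega$ with the same image under $U$. If a bounded Borel function $H$ is constant on the fibers of $U$, then $\int H\,dQ=\int H\,d\tilde Q$.
\end{lemma}

\begin{proof}
The set $A=\{H>c\}$ equals $U^{-1}(U(A))$. The set $U(A)$ is analytic, hence universally measurable \cite[Theorem 21.10]{Kechris}. So $Q(A)=\tilde Q(A)$ for every $c$.
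\end{proof}

The first assertion below is from \cite{BKR}. The second is the weak unique continuation property stated after Theorem 2 of \cite{KT}.

\begin{theorem}\label{thm:ucp}
Let $b$ be a locally bounded Borel vector field on $\R^D$, and consider the equation $\partial_tp=\frac12\Delta p+\dv(pb)$ on $(0,T)\times\R^D$. A family of probability measures that solves it weakly has a continuous density, locally in $L^2_tH^1_x$. If a solution with this regularity, of either sign, vanishes at time $t_0$ on a nonempty open set, then it vanishes on $\R^D$ at time $t_0$.
\end{theorem}

\begin{thebibliography}{99}\small
\bibitem{Benes} V. E. Bene\v s, Exact finite-dimensional filters for certain diffusions with nonlinear drift, \emph{Stochastics} 5 (1981), 65--92.
\bibitem{BKR} V. I. Bogachev, N. V. Krylov, M. R\"ockner, On regularity of transition probabilities and invariant measures of singular diffusions under minimal conditions, \emph{Comm. Partial Differential Equations} 26 (2001), 2037--2080.
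\bibitem{BM} D. Burgarth, K. Maruyama, Indirect Hamiltonian identification through a small gateway, \emph{New J. Phys.} 11 (2009), 103019.
\bibitem{Clark} J. M. C. Clark, The design of robust approximations to the stochastic differential equations of nonlinear filtering, in \emph{Communication Systems and Random Process Theory}, Sijthoff \& Noordhoff, 1978, 721--734.
\bibitem{FPS} H. F\"ollmer, P. Protter, A. N. Shiryaev, Quadratic covariation and an extension of It\^o's formula, \emph{Bernoulli} 1 (1995), 149--169.
\bibitem{KS} I. Karatzas, S. E. Shreve, \emph{Brownian Motion and Stochastic Calculus}, 2nd ed., Springer, 1991.
\bibitem{Kechris} A. S. Kechris, \emph{Classical Descriptive Set Theory}, Springer, 1995.
\bibitem{KT} H. Koch, D. Tataru, Carleman estimates and unique continuation for second order parabolic equations with nonsmooth coefficients, \emph{Comm. Partial Differential Equations} 34 (2009), 305--366; arXiv:0704.1349.
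\bibitem{LWLM} Q. Lang, X. Wang, F. Lu, M. Maggioni, Interacting particle systems on networks: joint inference of the network and the interaction kernel, arXiv:2402.08412.
\bibitem{LL} Z. Li, F. Lu, On the coercivity condition in the learning of interacting particle systems, arXiv:2011.10480.
\bibitem{LLMTZ} Z. Li, F. Lu, M. Maggioni, S. Tang, C. Zhang, On the identifiability of interaction functions in systems of interacting particles, \emph{Stochastic Process. Appl.} 132 (2021), 135--163; arXiv:1912.11965.
\bibitem{LGD} D. Liu, T. Gao, J. Duan, Joint discovery of graph structure and dynamics in stochastic interacting particle systems, arXiv:2606.18279.
\bibitem{LMT21} F. Lu, M. Maggioni, S. Tang, Learning interaction kernels in heterogeneous systems of agents from multiple trajectories, \emph{J. Mach. Learn. Res.} 22 (2021); arXiv:1910.04832.
\bibitem{LMT22} F. Lu, M. Maggioni, S. Tang, Learning interaction kernels in stochastic systems of interacting particles from multiple trajectories, \emph{Found. Comput. Math.} 22 (2022); arXiv:2007.15174.
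\bibitem{LZTM} F. Lu, M. Zhong, S. Tang, M. Maggioni, Nonparametric inference of interaction laws in systems of agents from trajectory data, \emph{Proc. Natl. Acad. Sci. USA} 116 (2019), 14424--14433.
\bibitem{LZ} T. J. Lyons, W. Zheng, A crossing estimate for the canonical process on a Dirichlet space and a tightness result, \emph{Ast\'erisque} 157--158 (1988), 249--271.
\bibitem{PZ1} G. A. Pavliotis, A. Zanoni, Eigenfunction martingale estimators for interacting particle systems and their mean field limit, arXiv:2112.04870.
\bibitem{PZ2} G. A. Pavliotis, A. Zanoni, A method of moments estimator for interacting particle systems and their mean field limit, arXiv:2212.00403.
\bibitem{PZ3} G. A. Pavliotis, A. Zanoni, A Fourier-based inference method for learning interaction kernels in particle systems, arXiv:2505.05207.
\bibitem{SKP1} L. Sharrock, N. Kantas, G. A. Pavliotis, Efficient online learning in interacting particle systems, arXiv:2602.20875.
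\bibitem{SKP2} L. Sharrock, N. Kantas, G. A. Pavliotis, Recursive maximum likelihood estimation for interacting particle systems using virtual particles, arXiv:2605.00786.
\bibitem{WSL} X. Wang, I. Seroussi, F. Lu, Optimal minimax rate of learning nonlocal interaction kernels, arXiv:2311.16852.
\bibitem{Young} L. C. Young, \emph{Lectures on the Calculus of Variations and Optimal Control Theory}, Saunders, 1969.
\end{thebibliography}

\end{document}
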